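\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nc}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title{A Dimension-Counting Proof of the Volume-Dependent Lower Bound
for Gaussian-Process Bandits on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

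\begin{abstract}
We give a short proof of the volume-dependent regret lower bound for
Gaussian-process bandits with the intrinsic Mat\'ern-$\nu$ kernel on a
compact Riemannian $d$-manifold $\M$. Beyond an explicit horizon, every
algorithm has, on some function of RKHS norm at most $B$, expected regret
at least an explicit constant times
\[
B^{d/(2\nu+d)}\,\sigma_n^{2\nu/(2\nu+d)}\,
\vol_g(\M)^{\nu/(2\nu+d)}\,T^{(\nu+d)/(2\nu+d)}.
\]
A dimension count produces one hard function, Pinsker's inequality compares
it with zero, and an eigenvalue count gives the rate. Dorn, Chen and Xie
state this bound with a further factor $(\log T)^{\nu/(2\nu+d)}$. We do not
prove that version, because it is false: for every $\M$ and every $\nu$ we
give an algorithm that attains the displayed rate up to a constant. The
bound proved here is therefore the strongest possible up to its constant.
The same two arguments give the five-parameter time-varying rate, again
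without logarithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Gaussian-process (GP) bandit problem~\cite{srinivas}, a learner makes
$T$ noisy evaluations of an unknown function from a ball of a
reproducing-kernel Hilbert space (RKHS). For each evaluation it pays the
gap to the maximum. When the arms are directions, phases or rotations, they
form a compact manifold $\M$, and a natural kernel is the intrinsic
Mat\'ern kernel of Borovitskiy \emph{et al.}~\cite{borovitskiy}.

The main theorem of Dorn, Chen and Xie~\cite[Thm.~2]{dorn} concerns the
minimax regret $R_T^*$ in this setting. It asserts that, for some $c>0$ and
all large $T$,
\begin{equation}
\label{eq:claimed}
R_T^*\;\ge\;c\,B^{\frac{d}{2\nu+d}}\,\sigma_n^{\frac{2\nu}{2\nu+d}}\,
\vol_g(\M)^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\,
(\log T)^{\frac{\nu}{2\nu+d}}.
\end{equation}
Their argument uses bumps in normal coordinates, fractional Sobolev
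interpolation, a packing of $\M$, Fano's inequality and a reduction to
testing. This raises two questions:
\begin{enumerate}[leftmargin=2em]
\item How much of this machinery does the volume dependence need?
\item Is the logarithm, which the Euclidean bound~\cite{scarlett} lacks,
really there?
\end{enumerate}

\subsection*{Contributions}

An eigenvalue count is the only geometry needed, and the logarithm must be
deleted.

\paragraph*{(C1) A short proof of the lower bound (Theorem~\ref{thm:main})}
We prove \eqref{eq:claimed} without its last factor, with an explicit
constant and an explicit threshold on $T$. The proof covers all $\nu>0$,
whereas \cite{dorn} assumes $\nu>d/2$. All of it is in
Section~\ref{sec:proof-main}.

\paragraph*{(C2) The logarithm is false (Theorem~\ref{thm:upper})}
We prove an upper bound that matches (C1) up to a factor depending only on
$(d,\nu)$. Thus \eqref{eq:claimed} fails on every manifold and at every
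smoothness. The proof of (C1) does not use this result.

\paragraph*{(C3) The five-parameter time-varying rate (Theorem~\ref{thm:tv})}
Applying (C1) and (C2) block by block gives the variation-budget rate
announced in \cite{dorn}, with no logarithmic factor on either side.

\subsection*{Comparison with existing lower bounds}

Scarlett \emph{et al.}~\cite{scarlett} and Cai--Scarlett~\cite{cai} use
families of bumps on $[0,1]^d$, and \cite{dorn} transports such a family to
$\M$. Iwazaki~\cite{iwazaki} uses spherical harmonics for the
squared-exponential kernel on the sphere.

The closest work, and the simplest earlier route we know, is that of Ma and
Scarlett~\cite{ma}, who treat general kernels without bumps. They pass to a
finite net, solve a regularised $D$-optimal design problem on it, and use
the optimality conditions to control a random family of hard functions.
They then extend their estimates off the net. The Mat\'ern rate on the cube
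follows after converting the design's effective dimension into information
gain, removing a logarithm through a growth condition, and inserting the
sharp information-gain rates of Janz \emph{et al.}~\cite{janz}.

We choose the hard function \emph{after} seeing where the algorithm plays
when the reward is zero. This removes the net, the optimal design, the
random family and the information gain. The result is stated directly in
terms of eigenvalues, so the volume can be read off. The individual
ingredients are classical. Adapting the alternative to the algorithm is the
least-played-arm argument \cite[Ch.~15]{ls}. Our dimension count is the easy
half of the Kiefer--Wolfowitz theorem~\cite{kw}, and is known in geometry
from Li~\cite{li}. The comparison with zero by Pinsker's inequality follows
Auer \emph{et al.}~\cite{auer} and is the same as in \cite{scarlett,ma}.

For upper bounds on the cube, \cite{ma} obtains the Mat\'ern rate without
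logarithms when $\nu<2$, and leaves a gap of $\sqrt{\log T}$ when
$\nu\ge2$. Our algorithm closes that gap too (Remark~\ref{rem:cube}). It
combines local polynomial models~\cite{liu,dorn}, phased
elimination~\cite{ao,lsw} and barycentric spanners~\cite{ak} with the way
MOSS~\cite{moss} avoids a union bound over arms. The batching in (C3) is
that of Besbes--Gur--Zeevi~\cite{bgz}, as in \cite{dorn}.

\subsection*{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:results} give the setting and the
statements. Sections~\ref{sec:proof-main}, \ref{sec:proof-upper}
and~\ref{sec:proof-tv} prove (C1), (C2) and (C3) in turn.
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Riemannian-manifold setup}

Throughout, $(\M,g)$ is a closed Riemannian $d$-manifold of volume
$V=\vol_g(\M)$, with distance $d_g$ and balls $B_g(p,r)$. Fix a real
orthonormal basis $(\psi_\ell)$ of $L^2(\vol_g)$ with
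$-\Delta_\M\psi_\ell=\la_\ell\psi_\ell$, and put
$\Nc(\Lambda)=\#\{\ell:\la_\ell\le\Lambda\}$. Weyl's law~\cite{chavel}
states that $\Nc(\Lambda)\sim(2\pi)^{-d}\omega_dV\Lambda^{d/2}$ as
$\Lambda\to\infty$, where $\omega_d$ is the volume of the Euclidean unit
ball. We may therefore fix $c_W=c_W(d)\in(0,1)$ and
$\Lambda_0=\Lambda_0(\M)$ such that
\begin{equation}
\label{eq:weyl}
\Nc(\Lambda)\;\ge\;c_WV\Lambda^{d/2}\;\ge\;8
\qquad\text{for all }\Lambda\ge\Lambda_0.
\end{equation}
Any positive $c_W<(2\pi)^{-d}\omega_d$ will do.
Section~\ref{sec:validity} gives a choice for which $\Lambda_0$ is also
explicit.

\subsection{Intrinsic Mat\'ern kernel}

We use the normalisation of \cite{dorn}:
\[
k_\nu(\theta,\theta')=\sum_\ell\phi_\nu(\la_\ell)\psi_\ell(\theta)\psi_\ell(\theta'),
\qquad
\phi_\nu(\la)=\sigma_f^2\bigl(2\nu/\kappa^2+\la\bigr)^{-(\nu+d/2)}.
\]
This kernel is continuous for $\nu>0$. The RKHS norm of
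$f=\sum_\ell a_\ell\psi_\ell$ is given by
$\|f\|_{\Hil}^2=\sum_\ell a_\ell^2/\phi_\nu(\la_\ell)$. By the reproducing
property, the ball $\F_B=\{f:\|f\|_\Hil\le B\}$ is equicontinuous and is
uniformly bounded by $H=B\max_\theta k_\nu(\theta,\theta)^{1/2}$.

\subsection{GP bandit problem}

In round $t$, a possibly randomised algorithm $\pi$ uses the past to choose
$\theta_t\in\M$. It observes $f(\theta_t)$ plus independent
$\mathcal N(0,\sigma_n^2)$ noise. Let $P_f$ be the law of the $T$-round
history and $\E_f$ its expectation, and set
\[
R_T(f)=\sum_{t=1}^T\bigl(\max_\M f-f(\theta_t)\bigr),
\qquad
R_T^*=\inf_\pi\sup_{f\in\F_B}\E_f[R_T(f)].
\]
We use two textbook facts \cite[Chs.~14--15]{ls}: the chain rule for
relative entropy, and Pinsker's inequality for a function $Y$ of the history
with values in $[0,y]$. They read
\begin{equation}
\label{eq:pinsker}
\KL(P_0\|P_f)=\frac{1}{2\sigma_n^2}\sum_{t=1}^T\E_0[f(\theta_t)^2],
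\qquad
\E_f[Y]\ge\E_0[Y]-y\sqrt{\KL(P_0\|P_f)/2}.
\end{equation}

\subsection{Notation conventions}

The constants hidden in $\lesssim$ and $\asymp$ depend on $(d,\nu)$ only.
For real $T>0$ we define a length scale and a rate,
\[
\eps_T=\Bigl(\frac{\sigma_n^2V}{\sigma_f^2B^2T}\Bigr)^{\frac1{2\nu+d}},
\qquad
\Psi_T=(\sigma_fB)^{\frac{d}{2\nu+d}}\,\sigma_n^{\frac{2\nu}{2\nu+d}}\,
V^{\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}.
\]
They satisfy
\begin{equation}
\label{eq:balance}
\Psi_T=\sigma_n\sqrt{TV\eps_T^{-d}}=T\sigma_fB\,\eps_T^\nu.
\end{equation}

\section{Main Results}
\label{sec:results}

\begin{assumption}[Standing hypotheses]
\label{ass:setup}
The manifold $\M$ is smooth, compact and connected, has no boundary, and has
dimension $d\ge1$. The parameters $\nu,\kappa,\sigma_f,\sigma_n,B$ are
positive and known to the algorithm.
\end{assumption}

\subsection{Volume-dependent lower bound}

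\begin{theorem}[Lower bound]
\label{thm:main}
Under Assumption~\ref{ass:setup}, let
\[
c_*=\frac{\sqrt{c_W}}{23\cdot2^{d/4}},
\qquad
T_0=\frac{\sigma_n^2V}{\sigma_f^2B^2}
\bigl(2\max\{\Lambda_0,\,2\nu/\kappa^2\}\bigr)^{\nu+d/2}.
\]
For every $T\ge T_0$ and every algorithm there is an $f\in\F_B$ with
\[
\E_f[R_T(f)]\;\ge\;c_*\Psi_T
\qquad\text{and}\qquad\|f\|_\infty=4c_*\Psi_T/T.
\]
\end{theorem}

\subsection{Matching upper bound}

\begin{theorem}[No logarithmic factor]
\label{thm:upper}
Under Assumption~\ref{ass:setup}, there is a threshold
$T_1=T_1(\M,\nu,\kappa,\sigma_f,\sigma_n,B)\ge\max\{1,T_0\}$ such that
$R_T^*\lesssim\Psi_T$ for all $T\ge T_1$. Hence $R_T^*\asymp\Psi_T$, and for
every $c>0$ the inequality \eqref{eq:claimed} fails for all large $T$.
\end{theorem}

\subsection{Time-varying rate}

Now let the reward in round $t$ be $f_t\in\F_B$. The sequence is fixed in
advance and satisfies $\sum_{t<T}\|f_{t+1}-f_t\|_\infty\le B_T$ for a known
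budget $B_T>0$. Let $R_T^*(B_T)$ be the minimax value of
$\E\sum_t(\max f_t-f_t(\theta_t))$.

\begin{theorem}[Five-parameter rate]
\label{thm:tv}
Under Assumption~\ref{ass:setup}, put
$W_*=(\Psi_1T/B_T)^{(2\nu+d)/(3\nu+d)}$. If $T_1\le W_*\le T$, then
\[
R_T^*(B_T)\;\asymp\;W_*B_T\;=\;
(\sigma_fB)^{\frac{d}{3\nu+d}}\,\sigma_n^{\frac{2\nu}{3\nu+d}}\,
V^{\frac{\nu}{3\nu+d}}\,B_T^{\frac{\nu}{3\nu+d}}\,T^{\frac{2\nu+d}{3\nu+d}}.
\]
\end{theorem}

The condition $W_*\le T$ says that $B_T\ge\Psi_1T^{-\nu/(2\nu+d)}$. Some
restriction is necessary at each end. As $B_T\to0$ the formula drops below
the bound of Theorem~\ref{thm:main}, and as $B_T\to\infty$ it exceeds the
trivial bound $2HT$. Theorem~\ref{thm:tv} also shows that the factor
$(\log T)^{\nu/(3\nu+d)}$ must be deleted from \cite[Thm.~14]{dorn}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Fix $T\ge T_0$ and an algorithm, and put $h=4c_*\Psi_T/T$.

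\subsection{Step 1: Eigenvalue count}

Let $E$ be the span of those $\psi_\ell$ for which
\begin{equation}
\label{eq:cutoff}
\phi_\nu(\la_\ell)\ge\frac{\sigma_n^2V}{B^2T},
\qquad\text{equivalently}\qquad
\la_\ell\le\eps_T^{-2}-2\nu/\kappa^2,
\end{equation}
and let $n=\dim E$. Since $T\ge T_0$, we have
$\eps_T^{-2}-2\nu/\kappa^2\ge\eps_T^{-2}/2\ge\Lambda_0$. So \eqref{eq:weyl}
gives $n\ge c_W2^{-d/2}V\eps_T^{-d}\ge8$. By \eqref{eq:balance},
\begin{equation}
\label{eq:height}
h^2=\frac{16}{529}\cdot\frac{\sigma_n^2\,c_W2^{-d/2}V\eps_T^{-d}}{T}
\le\frac{\sigma_n^2\,n}{32\,T}.
\end{equation}

\subsection{Step 2: One hard function}

Run the algorithm on the zero function, and let
$\mu=\frac1T\sum_tP_0(\theta_t\in\cdot\,)$ be the average law of its arms.
The measure $\rho=\mu+\vol_g/V$ has mass $2$, and the $L^2(\rho)$ inner
product is positive definite on $E$. Take a basis $e_1,\dots,e_n$ of $E$
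that is orthonormal for it. Let $S$ be the maximum of the continuous
function $\sum_je_j^2$, attained at $p\in\M$. This function has
$\rho$-integral $n$, so $S\ge n/2$. Define
\[
f=\frac hS\sum_{j=1}^ne_j(p)\,e_j.
\]
Then $f(p)=h$, and $|f|\le h$ by Cauchy--Schwarz. By orthonormality and
\eqref{eq:height},
\begin{equation}
\label{eq:key}
\int f^2\,d\mu+\frac1V\int f^2\,d\vol_g
\;=\;\frac{h^2}{S}\;\le\;\frac{2h^2}{n}\;\le\;\frac{\sigma_n^2}{16\,T}.
\end{equation}
The volume term shows that $f\in\F_B$, because \eqref{eq:cutoff} gives
\[
\|f\|_\Hil^2\le\frac{B^2T}{\sigma_n^2V}\int f^2\,d\vol_g\le\frac{B^2}{16}.
\]

\subsection{Step 3: Change of measure}

The $\mu$ term of \eqref{eq:key} is used twice. First,
$\int f\,d\mu\le h\sqrt{2/n}\le h/2$, so
$\E_0[R_T(f)]=T(h-\int f\,d\mu)\ge Th/2$. Second,
$\KL(P_0\|P_f)=\frac{T}{2\sigma_n^2}\int f^2\,d\mu\le1/32$. Since
$0\le R_T(f)\le2Th$, \eqref{eq:pinsker} gives
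\[
\E_f[R_T(f)]\;\ge\;\frac{Th}{2}-\frac{2Th}{8}\;=\;\frac{Th}{4}\;=\;c_*\Psi_T.
\]
This proves Theorem~\ref{thm:main}. \qed

\subsection{Validity regime}
\label{sec:validity}

Weyl's law does not specify $\Lambda_0$. For an explicit $T_0$, one can
replace it by the following standard estimate (cf.\ Cheng~\cite{cheng}).
Suppose that $\mathrm{Ric}\ge-(d-1)K$ with $K\ge0$, as is the case when all
sectional curvatures lie in $[-K,K]$. Then \eqref{eq:weyl} holds with
\[
c_W=2^{-d(d+3)}/\omega_d,
\qquad
\Lambda_0=\max\bigl\{4^{d+1}K,\ (8/(c_WV))^{2/d}\bigr\}.
\]
To see this, let $\Lambda\ge\Lambda_0$ and $r=2^{d+1}\Lambda^{-1/2}$, so that
$r\sqrt K\le1$. As $\sinh x\le2x$ on $[0,2]$, the Bishop--Gromov inequalities
give $\vol_gB_g(p,2r)\le\omega_d(4r)^d$ and
$\vol_gB_g(p,r)\le4^d\vol_gB_g(p,r/2)$. By the first, a maximal
$2r$-separated set $\{p_i\}$ has at least
$V/(\omega_d(4r)^d)=c_WV\Lambda^{d/2}$ points. By the second, the functions
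$(r-d_g(p_i,\cdot))_+$ have Rayleigh quotient at most
$4^{d+1}/r^2=\Lambda$. They live on disjoint balls, so the min--max
principle gives \eqref{eq:weyl}. The injectivity radius does not enter.

\section{Matching upper bound (Theorem~\ref{thm:upper})}
\label{sec:proof-upper}

This section shows that Theorem~\ref{thm:main} cannot be improved. We first
solve a bandit problem that is nearly linear on each of $N$ cells, and then
reduce the Mat\'ern problem to it.

\subsection{Step 1: Optimistic elimination on cells}

\begin{proposition}[Piecewise-linear bandits]
\label{prop:cells}
Let $C_1,\dots,C_N$ be nonempty finite sets of arms, with $N\le T$. Let
$\mathcal P_i$ be a vector space of functions on $C_i$ that contains the
constants and has dimension at most $Q$. Given $\eta,H>0$, call $f$
\emph{admissible} if $|f|\le H$, if $\max_i\max_{C_i}f\ge\max f-\eta$, and
if on each $C_i$ it is uniformly within $\eta$ of a member of
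$\mathcal P_i$. There are a universal constant $C$ and an algorithm such
that:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item for every admissible $f$,
$\ \E_f[R_T(f)]\le CQ^2\bigl(T\eta+\sigma_n\sqrt{NT}+NH\bigr)$;
\item if the rewards $f_t$ vary, with $\|f_t-f\|_\infty\le v$ for all $t$
and some admissible $f$, the same bound holds after adding $22\,QTv$.
\end{enumerate}
\end{proposition}

Part (b) is needed only for Theorem~\ref{thm:tv}.

\begin{proof}
\emph{Interpolation nodes.}
For nonempty $A\subset C_i$, take a basis $g_1,\dots,g_{Q'}$ of
$\mathcal P_i|_A$, where $1\le Q'\le Q$. Choose nodes
$x_1,\dots,x_{Q'}\in A$ that maximise $|\det(g_a(x_q))_{a,q}|$. The maximum
is positive. Cramer's rule then gives functions $L_q$ on $A$ with
\begin{equation}
\label{eq:spanner}
|L_q|\le1,\qquad
P=\sum_qP(x_q)L_q\ \text{ on }A\quad\text{for all }P\in\mathcal P_i.
\end{equation}

\emph{Algorithm.}
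Put $\delta=\eta+\sigma_n\sqrt{N/T}$ and, for $j\in\Z$,
\[
b_j=\delta\max\{1,2^{-j}\},\qquad w_j=4Qb_j,\qquad
m_j=\lceil3^j\sigma_n^2/\delta^2\rceil.
\]
Let $J\ge0$ be the least integer with $2^J\delta\ge H$. Each cell keeps an
active set, an index and a phase number, initially $C_i$, $H$ and $-J$.
Until time runs out, select a cell of largest index. If its active set is
$A$ and its phase number is $j$, do the following.
\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item Play each node $x_q$ of $A$ exactly $m_j$ times, and let $\bar r_q$ be
the mean observation.
\item Form $\hat f=\sum_q\bar r_qL_q$ on $A$. Replace the index and the
active set by
\[
U'=\max_A\hat f+w_j,\qquad
A'=\{x\in A:\hat f(x)\ge\max_A\hat f-2w_j\},
\]
and increase the phase number by one.
\end{enumerate}

\emph{Estimation error.}
We may draw the noise in advance, with $m_j$ independent variables for each
cell $i$, phase $j\in\Z$ and $q\le Q$. Let
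$Z_{ijq}\sim\mathcal N(0,\sigma_n^2/m_j)$ be their mean, and set
\[
\xi_{ij}=\sum_{q=1}^Q(|Z_{ijq}|-b_j)_+,\qquad\Xi_i=\sum_{j\in\Z}\xi_{ij}.
\]
We have $(|z|-b)_+\le z^6/b^5$ and $\E Z_{ijq}^6\le15\,\delta^627^{-j}$.
Therefore
\begin{equation}
\label{eq:xi}
\E\xi_{ij}\le15\,Q\delta\cdot
\begin{cases}(27/32)^{|j|},&j<0,\\27^{-j},&j\ge0.\end{cases}
\end{equation}
By \eqref{eq:spanner} and $\eta\le b_j$, a completed phase $j$ of cell $i$
satisfies
\begin{equation}
\label{eq:error}
\max_A|\hat f-f|\le(Q+1)\eta+\sum_q|Z_{ijq}|
\le3Qb_j+\xi_{ij}\le w_j+\xi_{ij}.
\end{equation}

\emph{Effect of one phase.}
From \eqref{eq:error} we get
\begin{equation}
\label{eq:three}
U'\ge\max_Af-\xi_{ij},\qquad
\max_{A'}f\ge\max_Af-2\xi_{ij},\qquad
\min_{A'}f\ge U'-4w_j-\xi_{ij}.
\end{equation}
The first and third inequalities are immediate from the definitions of $U'$
and $A'$. For the second, suppose that a maximiser $x^*$ of $f$ on $A$ is
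discarded. Then a maximiser $\hat x\in A'$ of $\hat f$ satisfies
$f(\hat x)\ge\hat f(x^*)+2w_j-(w_j+\xi_{ij})\ge f(x^*)-2\xi_{ij}$.

\emph{Regret of one round.}
Fix a cell $i^*$ with $\max_{C_{i^*}}f\ge\max f-\eta$. By the first two
inequalities in \eqref{eq:three}, its index never drops below
$\max f-\eta-2\Xi_{i^*}$. The same is then true of the index of the selected
cell. An arm played in phase $j$ of cell $i$ has value at least the current
index of that cell minus $4w_{j-1}+\xi_{i,j-1}$. For $j>-J$ this is the third
inequality in \eqref{eq:three}, and for $j=-J$ it follows from
$2H\le4w_{-J-1}$. Since $w_{j-1}\le2w_j$, the regret of the round is at most
\begin{equation}
\label{eq:round}
\eta+2\Xi_{i^*}+32\,Qb_j+\xi_{i,j-1}.
\end{equation}

\emph{Total regret.}
Phase $j$ of a cell lasts at most $Qm_j$ rounds, and $b_j=\delta$ for
$j\ge0$. Summing \eqref{eq:round} gives
\[
R_T(f)\le T(\eta+2\Xi_{i^*}+32\,Q\delta)
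+32\,Q^2N\sum_{-J\le j<0}m_jb_j
+Q\sum_{i=1}^N\sum_{j\in\Z}m_j\xi_{i,j-1}.
\]
Use $m_j\le1+3^j\sigma_n^2/\delta^2$ and \eqref{eq:xi}, and sum the
geometric series. With a universal constant $C'$,
\[
\E\Xi_{i^*}\le C'Q\delta,\qquad
\sum_{-J\le j<0}m_jb_j\le4H+\frac{2\sigma_n^2}{\delta},\qquad
\sum_jm_j\E\xi_{i,j-1}\le C'Q\Bigl(\delta+\frac{\sigma_n^2}{\delta}\Bigr).
\]
Part (a) follows, since $N\delta\le T\delta=T\eta+\sigma_n\sqrt{NT}$ and
$N\sigma_n^2/\delta\le\sigma_n\sqrt{NT}$.

\emph{Drift.}
In part (b) the estimation error is at most $3Qb_j+Qv+\xi_{ij}$. So
\eqref{eq:three} is unchanged as long as $b_j\ge v$, and it always holds
with $\xi_{ij}+Qv$ in place of $\xi_{ij}$. Consider the first completed
phase of $i^*$ with $b_j<v$, if there is one. The first and third
inequalities give $\min_{A'}f\ge\max_Af-2\xi_{i^*j}-18\,Qv$. Every later
active set of that cell is a nonempty subset of $A'$. Hence its index always
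stays at least $\max f-\eta-2\Xi_{i^*}-19\,Qv$. The bound \eqref{eq:round}
therefore grows by at most $20\,Qv$. Measuring regret with $f_t$ in place of
$f$ adds at most $2v$.
\end{proof}

\subsection{Step 2: Local polynomial approximation}

The next lemma is standard. We include a proof to show that its constant is
independent of $\M$ and that integer $\nu$ is allowed.

\begin{lemma}
\label{lem:poly}
There is an $\eps_0=\eps_0(\M,\nu,\kappa)>0$ with the following property.
For all $\eps\le\eps_0$, $p\in\M$ and $f\in\F_B$, some polynomial $P$ of
degree at most $\lfloor\nu\rfloor$ on $T_p\M$ satisfies
$\sup_{|y|\le\eps}|f(\exp_py)-P(y)|\lesssim\sigma_fB\eps^\nu$.
\end{lemma}

\begin{proof}
Put $k=\lfloor\nu\rfloor+1>\nu$.

\emph{Bernstein inequality.}
We claim that there is an $r_0=r_0(\M,\nu)>0$ such that, for $r\le r_0$,
for $u\in\mathrm{span}\{\psi_\ell:\la_\ell\le r^{-2}\}$ and for every
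unit-speed geodesic $\gamma$,
\begin{equation}
\label{eq:bernstein}
\|u\|_\infty+r^k\|(u\circ\gamma)^{(k)}\|_\infty\lesssim r^{-d/2}\|u\|_{L^2(\M)}.
\end{equation}
Fix $x\in\M$ and put $\tilde u(y)=u(\exp_x(ry))$ for $|y|<1$. In these
coordinates $r^2\Delta_\M$ becomes an operator $L$. As $r\to0$, its
coefficients converge with all their derivatives to those of the Euclidean
Laplacian, uniformly in $x$. For concentric balls $\Omega'\Subset\Omega$,
the interior elliptic estimate \cite[Sec.~6.3.1, Thm.~2]{evans} states that
\[
\|z\|_{H^{i+2}(\Omega')}\le C\bigl(\|Lz\|_{H^i(\Omega)}+\|z\|_{L^2(\Omega)}\bigr).
\]
Here $C$ depends on $L$ only through its ellipticity constant and bounds on
finitely many derivatives of its coefficients. For small $r$ it is thus
independent of $\M$. Let $a$ be the least integer with $2a>k+d/2$. Sobolev
embedding and $a$ iterations of the estimate give
\[
\|\tilde u\|_{C^k(|y|\le1/2)}
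\lesssim\sum_{i=0}^a\|L^i\tilde u\|_{L^2(|y|<1)}
\lesssim r^{-d/2}\sum_{i=0}^a\|(r^2\Delta_\M)^iu\|_{L^2(\M)}
\lesssim r^{-d/2}\|u\|_{L^2(\M)}.
\]
Geodesics through $x$ are lines through $y=0$, so \eqref{eq:bernstein}
follows.

\emph{Dyadic decomposition.}
Let $r_j=2^{-j}r_0$ and $\eps\le r_0$. Write $f=\sum_{j\ge0}u_j$, where
$u_0$ collects the eigenvalues in $[0,r_0^{-2}]$ and $u_j$ those in
$(r_{j-1}^{-2},r_j^{-2}]$. The definition of the RKHS norm gives
$\|u_0\|_{L^2}\le B\phi_\nu(0)^{1/2}$ and
$\|u_j\|_{L^2}\le\sigma_fB(2r_j)^{\nu+d/2}$ for $j\ge1$. Let $P$ be the
Taylor polynomial of degree $k-1$ at $0$ of
$\sum_{r_j\ge\eps}u_j\circ\exp_p$. Apply \eqref{eq:bernstein} to the Taylor
remainders along radial geodesics, and to the omitted terms. The error on
$|y|\le\eps$ is
\[
\lesssim\sigma_fB\Bigl(C_{\M,\nu,\kappa}\,\eps^k
+\sum_{r_j\ge\eps}\eps^kr_j^{\nu-k}+\sum_{r_j<\eps}r_j^\nu\Bigr),
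\]
where the first term comes from $u_0$. Both sums are geometric and are
$\lesssim\eps^\nu$. The first term is at most $\eps^\nu$ for small $\eps$,
because $k>\nu$.
\end{proof}

\subsection{Step 3: Putting it together}

Let $T$ be large and $\eps=\eps_T$. Take a maximal $\eps$-separated set
$p_1,\dots,p_N$. The balls $B_g(p_i,\eps)$ cover $\M$, and each lies in a
normal chart. The balls of half that radius are disjoint, and each has
volume at least $\frac12\omega_d(\eps/2)^d$. So $N\lesssim V\eps^{-d}$.

Let $\eta\asymp\sigma_fB\eps^\nu$ be the error bound of
Lemma~\ref{lem:poly}. By equicontinuity, there are nonempty finite sets
$C_i\subset B_g(p_i,\eps)$ such that $\max_i\max_{C_i}f\ge\max f-\eta$ for
all $f\in\F_B$. Let $\mathcal P_i$ consist of the polynomials of degree at
most $\lfloor\nu\rfloor$ in normal coordinates at $p_i$, so that
$Q=\binom{\lfloor\nu\rfloor+d}{d}$. Then every $f\in\F_B$ is admissible.

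Since $N=O(T^{d/(2\nu+d)})$, we have $N\le T$ and $NH\le\Psi_T$ for all $T$
beyond some $T_1$. Proposition~\ref{prop:cells}(a) and \eqref{eq:balance}
now give
\[
R_T^*\lesssim T\sigma_fB\eps_T^\nu+\sigma_n\sqrt{TV\eps_T^{-d}}+\Psi_T=3\Psi_T.
\]
This proves Theorem~\ref{thm:upper}. \qed

\begin{remark}[Origin of the logarithm in \eqref{eq:claimed}]
\label{rem:gap}
Step~5 of \cite[Sec.~IV]{dorn} considers $N$ disjoint bumps of height $h$. It
bounds the mutual information between the bump and the history by
$(1+o(1))Th^2/(2N\sigma_n^2)$, even when this quantity is of order $\log N$.
The derivation controls the law of $\theta_t$ by the information in a single
round, but $\theta_t$ depends on all earlier rounds. The conclusion would be
regret of order $\sigma_n\sqrt{NT\log N}$ on that family. However, MOSS run
on the $N$ centres has regret $O(\sigma_n\sqrt{NT}+Nh)$
\cite[Thm.~9.1]{ls}.
\end{remark}

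\begin{remark}[The cube]
\label{rem:cube}
A function $f$ in the Euclidean Mat\'ern RKHS on $[0,1]^d$ has an extension
$F\in H^{\nu+d/2}(\R^d)$ of comparable norm. Take the Taylor polynomial of
degree $k-1=\lfloor\nu\rfloor$ of the part of $F$ with frequencies
$|\zeta|\le1/\eps$, and drop the rest. On a ball of radius $\eps$ the error
is, by Cauchy--Schwarz,
\[
\lesssim\int|\widehat F(\zeta)|\min\{1,(\eps|\zeta|)^k\}\,d\zeta
\lesssim\eps^\nu\|F\|_{H^{\nu+d/2}}.
\]
Proposition~\ref{prop:cells} uses no geometry, so Step~3 gives regret
$O(T^{(\nu+d)/(2\nu+d)})$ on the cube for every $\nu>0$.
\end{remark}

\section{Tight time-varying rate (Theorem~\ref{thm:tv})}
\label{sec:proof-tv}

By definition, $T\Psi_{W_*}/W_*^2=B_T$. Put $W=\lceil W_*\rceil$, so that
$T_1\le W\le\min\{T,2W_*\}$. Then
\begin{equation}
\label{eq:window}
T\Psi_W/W^2\le B_T,\qquad T\Psi_W/W\asymp WB_T\asymp W_*B_T.
\end{equation}
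Cut the horizon into $\lfloor T/W\rfloor\ge T/(2W)$ full blocks of length
$W$, followed by at most one shorter block.

\subsection{Lower bound}

Fix an algorithm. We choose one reward function for each full block, in
order. Once the earlier functions are fixed, the algorithm acts on the next
block as a randomised algorithm with horizon $W$, whose internal randomness
includes the earlier history. Theorem~\ref{thm:main} supplies a function of
sup norm $4c_*\Psi_W/W$ on which this block has expected regret at least
$c_*\Psi_W$. On the shorter block we keep the last function.

As $c_*<1/8$, the total variation is at most
$(T/W)\cdot8c_*\Psi_W/W\le B_T$. By \eqref{eq:window}, the total expected
regret is at least $c_*T\Psi_W/(2W)\asymp W_*B_T$.

\subsection{Matching upper bound}

Restart the horizon-$W$ algorithm of Section~\ref{sec:proof-upper} on each
block. Let $v_s$ be the variation inside block $s$. Apply
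Proposition~\ref{prop:cells}(b) with $f$ equal to the first function of the
block. The expected regret on the block is $\lesssim\Psi_W+Wv_s$, and
stopping early can only reduce it. There are at most $2T/W$ blocks, and
$\sum_sv_s\le B_T$. By \eqref{eq:window}, the total is
$\lesssim T\Psi_W/W+WB_T\asymp W_*B_T$. \qed

\section{Discussion and open problems}
\label{sec:discussion}

\subsection{Summary}

The minimax regret is of order $\sigma_n\sqrt{nT}$, where $n$ counts the
kernel eigenvalues above the noise level $\sigma_n^2V/(B^2T)$. Wherever an
algorithm plays, the span of those $n$ eigenfunctions contains a peak that
it cannot detect. The volume factor comes from counting eigenvalues, and no
logarithm is present.

\subsection{Open problems}

\paragraph*{(O1) The sharp constant}
For large $T$, the ratio $R_T^*/\Psi_T$ lies between two positive constants
that depend only on $(d,\nu)$. We do not know whether it converges, or
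whether a limit would be the same for all $d$-manifolds.

\paragraph*{(O2) Unknown variation budget}
The block length in Theorem~\ref{thm:tv} depends on $B_T$. We do not know
whether the same rate can be attained without logarithmic loss when $B_T$ is
unknown.

\end{document}
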